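# Entropic Causal Inference: Identifiability for General Causes and Arbitrary Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference orients a pair of categorical variables by choosing the direction that needs less exogenous entropy. Compton, Kocaoglu, Greenewald and Katz proved that for $Y=f(X,E)$ on $n$ states, the reverse direction needs $(1-o(1))\log\log n$ bits. They assume that $X$ is nearly uniform on a constant fraction of its states, that $H(E)=O(1)$, and that $f$ is uniformly random. We relax all three hypotheses.

Under a weak positivity condition on $X$, for every noise distribution and a broad class of priors on $f$, the reverse direction needs
$$\min\{H(X),\ \log\log n-\log\log\log n\}-O(1)$$
bits. For uniform $f$ this is tight, up to the additive constant, for each such cause distribution. We then give a necessary and sufficient condition on the cause for identifiability under all noises of bounded entropy.

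Finally, when the cause distribution is drawn from the simplex, we remove the randomness of $f$ altogether. In the low-entropy regime, every noisy mechanism that discards less than one bit of its noise is identifiable, and one bit is optimal.

## 1 Introduction

The joint distribution of two variables does not by itself determine which one causes the other. For numerical data one can break the symmetry by assuming smoothness or additive noise. Categorical labels have no such structure. The entropic framework [1] instead assumes that the true mechanism uses little unobserved randomness.

Consider first a deterministic system $Y=f(X)$. A typical $f$ sends several states of $X$ to one state $y$, so randomness is needed to recover $X$ from $y$. How much is needed depends on the probabilities of the colliding states: if one dominates, $H(X|Y=y)$ is small. Noise makes this worse, since a likely state of $X$ can then leak into every state of $Y$ and hide the collisions. The existing theorems [2, 3] avoid the difficulty by requiring $\Omega(n)$ fairly likely states, very little noise, and a uniformly random $f$.

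*For which causes, noises and mechanisms does the reverse direction really need more entropy?* Our contributions are as follows.

- We prove the conclusion of the main theorem of [2] with no assumption on the noise. The cause needs only $\log\log n$ bits of entropy and weak positivity, and the prior on $f$ need not be uniform. We also give a matching upper bound.
- Among weakly positive causes, we characterize those that are identifiable for all noises of bounded entropy.
- For a random cause distribution, we prove identifiability for worst-case mechanisms, with the optimal gap of one bit.

**Notation.** Logarithms are in base 2, and
$$\ell=\log n,\qquad L=\log\log n,\qquad \Lambda=L-\log L.$$
The structural causal model (SCM) is $Y=f(X,E)$, with $X,Y\in[n]$, $E\in[m]$ and $E$ independent of $X$. We write $p_x=p(X=x)$ and $e_i=p(E=i)$. Except in Section 4 and its proofs, both sequences are labeled in decreasing order.

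We let $\mathrm{MEC}(X|Y)$ be the least $H(\tilde E)$ over models $X=g(Y,\tilde E)$ with $\tilde E$ independent of $Y$. In particular $\mathrm{MEC}(Y|X)\le H(E)$. The direction is *identifiable* if $\mathrm{MEC}(X|Y)>\mathrm{MEC}(Y|X)$. Maxima over conditionals range over states of positive probability. Throughout, $n$ is sufficiently large, and "with high probability" means with probability $1-o(1)$.

## 2 Related Work

Kocaoglu, Dimakis, Vishwanath and Hassibi [1] introduced the framework and showed that computing $\mathrm{MEC}$ is a minimum entropy coupling problem. They proved identifiability when noise is measured by its support size. The first theorem for Shannon entropy is that of [2]. Compton, Greenewald, Katz and Kocaoglu [3] strengthened it, and theirs is the strongest published bivariate result we know. We state both in Section 3. We take from [2] the view of $f$ as a balls-and-bins game and the use of $\max_yH(X|Y=y)$. Separating the small atoms of a bin from its dominant ones is an idea of [3].

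We also use the theory of minimum entropy couplings. Li [4] showed that the majorization lower bound is attained within two bits. Compton [5] showed that a geometric distribution is the optimal coupling of all distributions on $r$ points. Our proof for arbitrary mechanisms finds approximate copies of his extremal distributions among the reverse conditionals. It then applies the information spectrum bound of Shkel and Yadav [6], obtained in parallel as the profile bound of [7].

Discrete additive noise models are generically identifiable by a different test, which uses the arithmetic of the labels [8]. Section 4 shows that the label-free entropic test also orients them when the noise entropy is small.

## 3 Identifiability with General Causes

The known results concern a uniformly random $f$ and hold with high probability.

- **[2, Theorem 1].** If $dn$ states of $X$ have probability in $[\frac1{\sqrt\rho\,n},\frac{\sqrt\rho}{n}]$ for constants $\rho,d$, and $H(E)=O(1)$, then $\mathrm{MEC}(X|Y)\ge(1-o(1))L$.
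- **[3, Theorem 4.1].** If $\Omega(n)$ states of $X$ have probability $\Omega(1/(n\ell))$, and $H(E)=o(L)$, then $\mathrm{MEC}(X|Y)=\Omega(L)$.

We use the following weaker assumptions.

**Assumption 1 ($R$-support).** For a parameter $R\in[\ell,n]$, at least $n/R$ states of $X$ have probability at least $n^{-R}$. We write $\kappa=\log n/\log R$.

Even the most restrictive choice, $R=\ell$, asks only for $n/\log n$ states of probability $n^{-\log n}$. In that case $\log\kappa=\Lambda$.

**Assumption 2 ($\alpha$-spread prior).** The values $f(x,i)$ are independent. The law $\nu_i$ of $f(x,i)$ does not depend on $x$, and $\nu_i(y)\le n^{-\alpha}$ for all $i,y$, where $\alpha\in(0,1]$ is a constant.

The uniform prior is the case $\alpha=1$.

**Theorem 1 (Entropic identifiability for any noise).** *Under Assumptions 1 and 2, let $E$ have any distribution on any number of states. With probability $1-O(n^{-\alpha/4})$,*
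$$\mathrm{MEC}(X|Y)\ \ge\ \max_yH(X|Y=y)\ \ge\ \min\{H(X),\ \log(\alpha\kappa)\}-15.$$

**Corollary 1.** *Suppose also that $R=\ell^{O(1)}$ and $H(X)\ge\Lambda$. There is a constant $C$ such that, for every $E$, $\mathrm{MEC}(X|Y)\ge\Lambda-C$ with high probability. The direction is then identifiable whenever $H(E)<\Lambda-C$.*

A cause as in [2] satisfies Assumption 1 with $R=\ell$ and has $H(X)=\Omega(\log n)$. So Corollary 1 contains the main theorem of [2]. The proof in [2] already reaches essentially the value $\Lambda$ in its own setting. Our gain is in the hypotheses, and the value itself cannot be improved.

**Proposition 1 (Tightness).** *Let $f$ be uniformly random.*

*(a) For every $p(X)$ there is an $E$ such that $\mathrm{MEC}(X|Y)\le\min\{H(X),\Lambda\}+4$ with high probability.*

*(b) Let $R\in[\ell,n]$ and let $X$ be uniform on $\lceil n/R\rceil$ states. There is an $E$ with $H(E)\le\log\kappa+7$ such that $\mathrm{MEC}(X|Y)<\mathrm{MEC}(Y|X)$ with high probability.*

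Thus, for uniform $f$ and $R=\ell^{O(1)}$, the conclusion of [2] holds for all noises if and only if $H(X)\ge(1-o(1))\log\log n$.

**Proof Sketch of Theorem 1.** The full proof is in Appendix B.

1. Replace $n^{\alpha/3}$ of the bins by independent bins, at a cost of two bits.
2. Split the states of $X$ into a geometrically decaying initial part $A$ and a remainder $B$.
3. Find a level that $k$ states of $B$ nearly reach and none exceeds, while $A$ contributes little. This happens in a given bin with probability $R^{-O(k)}$.
4. Show that if $H(X)\ge\log k+7$, the entropy carried by $B$ compensates for the large atoms of $A$.

**Causes of Bounded Entropy.** If $H(E)$ is bounded, even a cause of bounded entropy may be identifiable. To say exactly when, put $I=\lfloor\Lambda\rfloor$ and, for $0\le j\le I$, define
$$R_j=n^{2^{-j}},\qquad \gamma_j=2^j\,n\ell\;p_{\lceil n/R_j\rceil},\qquad \Psi(X)=\sum_{i=0}^{I}\min\Big\{1,\ \max_{i\le j\le I}\gamma_j\Big\}.$$
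Roughly $2^j$ of the $n/R_j$ likeliest states collide in some bin. The number $\gamma_j$ compares their mass with $1/(n\ell)$, the mass that noise of bounded entropy can leak into every bin.

**Theorem 2 (Characterization).** *Let $f$ be uniformly random, and let a sequence of causes satisfy Assumption 1 with $R=n^{o(1)}$. The following are equivalent.*

*(i) For every sequence of noises with $H(E)=O(1)$, $\mathrm{MEC}(X|Y)\to\infty$ in probability.*

*(ii) For every such sequence, the direction is identifiable with high probability.*

*(iii) $H(X)+\Psi(X)\to\infty$.*

Some support condition is needed here, by Proposition 1(b) with $R=n^\varepsilon$.

As an example, suppose $\Omega(n)$ states have probability at least $\beta$. Then $\Psi(X)\ge(I+1)\min\{1,\gamma_I\}=\Omega(\min\{L,\beta n\ell^2\})$, so $\beta=\omega(1/(n\log^2n))$ suffices. This threshold is exact: if $p_x=K/(n\ell^2)$ for all $x\ge2$ and a constant $K$, then $H(X)=o(1)$ and $\Psi(X)\le K+1$.

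The same argument improves both the noise range and the bound of [3].

**Proposition 2.** *Let $f$ be uniformly random. Suppose $\Omega(n)$ states of $X$ have probability $\Omega(1/(n\ell))$, and $H(E)\le L-3\log L$. Then $\max_yH(X|Y=y)\ge\Lambda-O(1)$ with high probability, and the direction is identifiable.*

**Conditional Entropy Criterion.** We always have $\max_xH(Y|X=x)\le H(E)$. Hence, in the ranges of Corollary 1 and Proposition 2, comparing the two largest conditional entropies already finds the direction, as in [2].

## 4 Identifiability with Arbitrary Mechanisms

A statement about most functions says nothing about a particular one, such as $X+E \bmod n$. We now fix $f$ and $p(E)$ arbitrarily and draw only $p(X)$, uniformly from the simplex. This is the setting of [2, Corollary 1(b)] without the randomness of $f$. Define
$$\bar H=\frac1n\sum_{x}H(f(x,E)),\qquad G(u)=u\log u-(u-1)\log(u-1).$$
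The difference $H(E)-\bar H\ge0$ is the average amount of noise that the mechanism discards. The function $G(u)-\log u$ increases from $1$ at $u=2$ to $\log e$ as $u\to\infty$.

**Theorem 3 (Entropic identifiability for any mechanism).** *Let $f$ and $E$ be arbitrary, subject to $4/\ell\le\bar H\le\Lambda-\omega(1)$. Put $r=\lceil2^{\bar H-3/\ell}\rceil$. If $p(X)$ is uniform on the simplex, then with high probability*
$$\mathrm{MEC}(X|Y)\ \ge\ G(r)-o(1)\ \ge\ \bar H+1-o(1).$$

Some lower bound on $\bar H$ is necessary, since $f$ could be a noiseless permutation.

**Corollary 2.** *In this setting the direction is identifiable with high probability whenever $H(E)-\bar H\le1-\varepsilon$ for a constant $\varepsilon>0$. If every $f(x,\cdot)$ is injective, as in additive noise models modulo $n$, then every reverse model has $H(\tilde E)\ge H(E)+1-o(1)$.*

**Proposition 3 (One bit is optimal).** *Let $p(X)$ have full support.*

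*(a) If $Y=X+E\bmod n$ with $E$ uniform on $[r]$, then $\mathrm{MEC}(X|Y)\le G(r)$. For $r=2$ this bound equals $\bar H+1$.*

*(b) There are $f$ and $E$, not depending on $p(X)$, with $H(E)=2$ and $\bar H=1-1/n$, for which the direction is not identifiable.*

## 5 Discussion

Our results concern the comparison of exogenous entropies used in [2, 3]. For this criterion, Corollary 1 and Proposition 1(b) locate the largest noise entropy that can be tolerated throughout our class of causes: it is $\Lambda\pm O(1)$ when $R=\ell^{O(1)}$. The conjecture of [1] compares $H(X)+H(E)$ with $H(Y)+H(\tilde E)$. That is a different criterion, and we make no claim about it.

Like the earlier theorems, ours are asymptotic, and the constants are not useful at practical alphabet sizes. We assume causal sufficiency and access to the exact joint distribution. We do not claim that the upper limit on $\bar H$ in Theorem 3 is sharp.

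## 6 Conclusion

The $\log\log n$ lower bound for the reverse direction needs neither a nearly uniform cause nor small noise. For weakly positive causes we determined the worst-case reverse entropy up to a constant, and characterized identifiability under bounded noise entropy. When the cause distribution is random, the mechanism need not be.

## References

1. M. Kocaoglu, A. G. Dimakis, S. Vishwanath, B. Hassibi. Entropic causal inference. AAAI, 2017.
2. S. Compton, M. Kocaoglu, K. Greenewald, D. Katz. Entropic causal inference: Identifiability and finite sample results. NeurIPS, 2020. arXiv:2101.03501.
3. S. Compton, K. Greenewald, D. Katz, M. Kocaoglu. Entropic causal inference: Graph identifiability. ICML, 2022. arXiv:2509.16463.
4. C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. IEEE Trans. Inf. Theory 67(8), 2021. arXiv:2006.07955.
5. S. Compton. A tighter approximation guarantee for greedy minimum entropy coupling. ISIT, 2022.
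6. Y. Y. Shkel, A. K. Yadav. Information spectrum converse for minimum entropy couplings and functional representations. ISIT, 2023.
7. S. Compton, D. Katz, B. Qi, K. Greenewald, M. Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. AISTATS, 2023.
8. J. Peters, D. Janzing, B. Schölkopf. Causal inference on discrete data using additive noise models. IEEE TPAMI, 2011.
9. T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.

---

# Supplementary Material

## A Known Facts on Couplings

Define
$$F(t)=\max_y\sum_{x:\,p(x|y)\le t}p(x|y).$$

**Lemma 1.**

*(a) [2, 6, 7] If $\tilde E$ has law $q$ and gives a reverse model, then $H(q)\ge\max_yH(X|Y=y)$, and $\sum_{i:\,q_i\le t}q_i\ge F(t)$ for all $t$.*

*(b) [4, Corollary 9] Let $U$ be the positive integer variable for which $\Pr(U\le u)$ is the minimum over $y$ of the sum of the $u$ largest entries of $p(X|y)$. Then $\mathrm{MEC}(X|Y)\le H(U)+2$.*

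*(c) [5] Every distribution with at most $r$ atoms is the law of a function of a geometric variable with parameter $1/r$. This variable has entropy $G(r)\le\log(er)$.*

Part (a) holds because $g(y,\tilde E)$ has law $p(X|y)$, so an atom of size at most $t$ is assembled from atoms of $q$ of size at most $t$. For (c), assign the geometric atoms in order, each to the state with the largest unfilled probability.

We also use Harris's inequality [9]: increasing events of independent real random variables are positively correlated.

## B Proof of Theorem 1

Put $\mu=\min\{H(X),\log(\alpha\kappa)\}$ and $k=\lfloor2^\mu/200\rfloor$. If $k<2$, then $\mu<9$ and there is nothing to prove. Otherwise
$$2\le k\le\alpha\kappa/200,\qquad H(X)\ge\log k+7,\qquad k\ge2^\mu/400 .$$
In particular $R\le n^{1/400}$ and $k\le R/200$.

**Step 1. Independent bins.** Regard $(x,i)$ as a ball of mass $p_xe_i$ thrown into bin $f(x,i)$. Bin $y$ has expected mass $\sum_ie_i\nu_i(y)\le n^{-\alpha}$. The bins of expected mass at least $1/(2n)$ carry at least half of the total, so there are at least $n^\alpha/2$ of them. Choose $T=\lceil n^{\alpha/3}\rceil$ such bins $y_1,\dots,y_T$.

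For each ball $(x,i)$ and each $t\le T$, toss an independent coin with success probability
$$\frac{\nu_i(y_t)}{1-\sum_{t'<t}\nu_i(y_{t'})}\in[\nu_i(y_t),\,2\nu_i(y_t)].$$
Send the ball to the first $y_t$ whose coin succeeds. If none does, place it according to $\nu_i$ conditioned on the other bins. This generates $f$ with the correct law.

Let *ideal bin* $t$ contain every ball whose $t$-th coin succeeds. The ideal bins are independent, and each contains its real bin. Given the $t$-th coins, each ball of ideal bin $t$ is missing from the real bin with probability at most $Tn^{-\alpha}$. By Markov's inequality and a union bound, except with probability $T^2n^{-\alpha}\ell=O(n^{-\alpha/4})$,
$$\text{each real bin } y_t \text{ keeps at least a fraction } 1-1/\ell \text{ of the mass of its ideal bin.}\tag{1}$$
Under (1), the law of $X$ in a nonempty ideal bin is a mixture of $p(X|y_t)$ and another law of weight at most $1/\ell$. Its entropy is therefore at most $H(X|Y=y_t)+2$.

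Fix one ideal bin. State $x$ contributes mass $W_x=p_xZ_x$, where $Z_x$ is the sum of $e_i$ over the balls $(x,i)$ in the bin. The $Z_x$ are independent copies of a variable $Z\in[0,1]$ with $\mathbb EZ\ge1/(2n)$. Hence $w=1/(4n)$ satisfies
$$w\ge\frac1{4n},\qquad \Pr(Z\ge w)\ge\frac1{4n}.\tag{2}$$
Write $S=\sum_xW_x$. Let $Q(u)=\min\{z:\Pr(Z\le z)\ge u\}$, so that $\Pr(Z<Q(u))\le u\le\Pr(Z\le Q(u))$. Put
$$z_0=Q(1/R),\qquad z_1=Q(1/8),\qquad z_2=Q(1-R^{-4}).$$

**Step 2. Splitting the states.** Set $p_x=0$ for $x>n$. Let $a\ge0$ be the least integer with $p_{a+k}\ge p_{a+1}/2$. Put $A=[a]$ and $B=[n]\setminus A$.

By minimality, $p_{x+k}\le p_x/2$ for $x\in A$. Also $p_x\le1/k$ for $x>k$. So if $x\in A$ and $jk<x\le(j+1)k$ with $j\ge1$, then
$$p_x\le2^{1-j}/k\le2^{-j}.\tag{3}$$

Let $\beta=p_{\lceil n/R\rceil}\ge n^{-R}\ge2^{-R^2}$. The index $x_0=k(\lfloor R^2\rfloor+1)+1$ is at most $R^3\le n/(2R)$, so $p_{x_0}\ge\beta$. By (3), $x_0\notin A$. Therefore $|A|\le R^3$, and $B$ contains at least $n/(2R)$ states of probability at least $\beta$.

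Split $A$ into three parts: $A_1$ has the indices at most $k$, $A_2$ has the indices in $(k,k\lceil10\log R\rceil]$, and $A_3$ has the rest.

**Step 3. A bin with few large atoms.**

**Lemma 2.** *Suppose $p(B)\ge R^{-4}$ and $w$ satisfies (2). Let $\mathcal G$ be an increasing event of $(Z_x)_{x\in B}$ with probability at least $1/2$. With probability at least $R^{-50k}$, all of the following hold:*

- *$\mathcal G$ occurs;*
- *$Z_x\le z_0$ on $A_1$, and $Z_x\le z_1$ on $A_2$;*
- *$W_x\le4S/k$ on $A_3\cup B$;*
- *$\sum_{x\in B}W_x\ge k\beta w/4$.*

*Proof.* We first choose a level. Let $\lambda(s)=\sum_{x\in B}\Pr(W_x>s)$ and $s_j=2^{j-1}\beta w$. By Step 2 and (2), $\lambda(s_0)\ge1/(8R)$. For some $J\le2R^2$ we have $s_J\ge1$, and so $\lambda(s_J)=0$. Thus the sequence $\min\{\lambda(s_j),1/(8R)\}$ drops by at least $1/(16R^3)$ at some step $j\ge1$. For this $j$,
$$\lambda(s_j)\le\frac1{8R},\qquad\sum_{x\in B}\pi_x\ge\frac1{16R^3},\qquad\text{where }\pi_x=\Pr(s_j/2<W_x\le s_j).$$

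We claim that there are a level $s\ge s_j$ and $k$ disjoint groups of states of $B$, each satisfying
$$\sum_{x\in\text{group}}\Pr(s/4<W_x\le s)\ge R^{-5}.$$
If all $\pi_x\le R^{-5}$, take $s=s_j$ and greedily form groups whose $\pi$-sums lie in $[R^{-5},2R^{-5}]$. This yields $k$ groups because $2kR^{-5}\le1/(16R^3)$. Otherwise some $\pi_x>R^{-5}$, and we take $s=s_jp_{a+1}/p_x$. Then $p_{a+1}Z\in(s/2,s]$ with probability $\pi_x$. The states $a+1,\dots,a+k$ have probabilities in $[p_{a+1}/2,p_{a+1}]$, so they serve as singleton groups. This proves the claim.

Let $\mathcal C$ be the event that $W_x\le s$ for all $x\in B$. It has probability at least $1-1/(8R)$, and given $\mathcal C$ the $Z_x$ remain independent. Let $\mathcal P$ be the increasing event that every group contains a state with $W_x>s/4$. Then
$$\Pr(\mathcal P\mid\mathcal C)\ge(1-\exp(-R^{-5}))^k\ge R^{-6k}.$$
On $\mathcal C\cap\mathcal P$ we have $\sum_BW_x\ge ks/4\ge k\beta w/4$, and hence $W_x\le s\le4S/k$ on $B$.

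Next we treat $A_3$. If it is nonempty, (3) gives $p_x\le R^{-10}$ on $A_3\cup B$. The sum $\sum_Bp_x\mathbf 1\{Z_x\ge z_2\}$ then has mean at least $R^{-8}$, and variance at most $R^{-10}$ times its mean. Let $\mathcal D$ be the increasing event that this sum is at least $R^{-8}/2$. By Chebyshev's inequality, $\Pr(\mathcal D)\ge1-4R^{-2}$. On $\mathcal D$, every $x\in A_3$ with $Z_x\le z_2$ has
$$W_x\le R^{-10}z_2\le2S/R^2\le4S/k.$$
If $A_3$ is empty, let $\mathcal D$ be the sure event.

Harris's inequality, applied given $\mathcal C$, yields
$$\Pr(\mathcal C\cap\mathcal P\cap\mathcal G\cap\mathcal D)\ge\Pr(\mathcal P\mid\mathcal C)\Pr(\mathcal C\cap\mathcal G\cap\mathcal D)\ge R^{-6k}/4.$$
It remains to require $Z_x\le z_0$ on $A_1$, $Z_x\le z_1$ on $A_2$, and $Z_x\le z_2$ on $A_3$. These three events are independent of each other and of the variables in $B$. Their probabilities are at least $R^{-k}$, $8^{-k\lceil10\log R\rceil}\ge R^{-33k}$ and $1-1/R$, respectively. The product of all four bounds is at least $R^{-50k}$. ∎

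**Step 4. The entropy of this bin.** Let $\psi_x=p_x\log\frac1{kp_x}$, with positive and negative parts $\psi_x^+$ and $\psi_x^-$. Put
$$M_+=\sum_{x\in B}\psi_x^+,\qquad M_-=\sum_{x\in[n]}\psi_x^-\le\log k.$$
For $u>0$ we have $u\log(1/u)\le\min\{0.54,\,1.07\sqrt u\}$. Taking $u=kp_x$ and using (3) gives
$$\sum_{x\in A}\psi_x^+\le0.54+1.07\sum_{j\ge1}2^{(1-j)/2}<5 .$$
Since $\sum_x\psi_x=H(X)-\log k\ge7$, it follows that
$$M_+\ge M_-+2.\tag{4}$$
Also $M_+\le\sum_Bp_x\log(1/p_x)\le p(B)\ell+1$. Hence $p(B)\ge1/\ell$, and Lemma 2 applies.

Let $\mathcal G$ be the increasing event
$$\sum_{B}\psi_x^+\mathbf 1\{Z_x\ge z_0\}\ge\Big(1-\frac4R\Big)M_+\quad\text{and}\quad\sum_{B}\psi_x^+\mathbf 1\{Z_x\ge z_1\}\ge\frac{M_+}2 .$$
By Markov's inequality for the complementary sums, each condition fails with probability at most $1/4$. Assume from now on that the conclusions of Lemma 2 hold.

Put $\sigma=\max\{S,z_1\}$ and $\varphi(u)=u\log\frac{4e\sigma}{ku}$. This function is nonnegative and increasing on $[0,4\sigma/k]$. Since $S\log(S/\sigma)\ge-z_1$,
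$$S\Big(H(W/S)-\log\frac k{4e}\Big)=\sum_x\varphi(W_x)+S\log\frac S\sigma\ \ge\ \sum_x\varphi(W_x)-z_1.\tag{5}$$
We bound the terms of the sum in three cases.

- On $A_1$ we have $Z_x\le z_0\le\sigma$, so $\varphi(W_x)\ge Z_x\psi_x\ge-z_0\psi_x^-$.
- On $A_2$ we have $W_x\le z_1/k$, and on $A_3$ we have $W_x\le4S/k$. In both cases $\varphi(W_x)\ge0$.
- On $B$ we have $W_x\le 4\sigma/k$, so $\varphi(W_x)\ge\varphi(p_x\min\{Z_x,z_1\})\ge\min\{Z_x,z_1\}\,\psi_x^+$.

Now $\min\{Z_x,z_1\}\ge z_0\mathbf 1\{Z_x\ge z_0\}+(z_1-z_0)\mathbf 1\{Z_x\ge z_1\}$. Using $\mathcal G$, then (4) and $4(M_-+2)\le R$, we obtain
$$\sum_x\varphi(W_x)\ge z_0\Big[\Big(1-\frac4R\Big)M_+-M_-\Big]+(z_1-z_0)\frac{M_+}2\ \ge\ z_1 .$$
By (5), $H(W/S)\ge\log(k/(4e))$.

**Step 5. Conclusion.** Each ideal bin has at least this entropy with probability at least $R^{-50k}\ge n^{-\alpha/4}$. By independence, some ideal bin does, except with probability $\exp(-n^{\alpha/12})$. By (1), the corresponding real bin $y$ satisfies
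$$H(X|Y=y)\ge\log\frac k{4e}-2\ge\mu-\log(1600e)-2\ge\mu-15 .$$
Lemma 1(a) completes the proof. ∎

## C Proof of Proposition 1

We use the bound $\Pr(N\ge r)\le(e\,\mathbb EN/r)^r$ for a binomial variable $N$.

**(a)** First let $E$ be constant. A given bin receives at least $4\ell/L$ balls with probability at most $n^{-2}$. So with high probability no bin does, and Lemma 1(c) gives $\mathrm{MEC}(X|Y)\le\log(4e\ell/L)\le\Lambda+4$.

Next let $E$ be uniform on $n^3$ states. By Chernoff's bound, with high probability every $p(y|x)$ lies in $(1\pm n^{-1/2})/n$. Then $p(x|y)\ge(1-\eta)p_x$ for all $x,y$, where $\eta=2n^{-1/2}$. Let $\tilde E$ be a sample of $p(X)$ with probability $1-\eta$. Otherwise let it be the geometric variable of Lemma 1(c) with $r=n$, which generates all the residual distributions. This gives a reverse model of entropy at most $H(X)+o(1)$.

Choose the noise that gives the smaller bound.

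**(b)** Let $E$ be uniform on $\lceil100\kappa\rceil$ states. The expected number of balls of positive mass in a bin is at most $202\kappa/R$. A bin therefore receives at least $4\kappa$ of them with probability at most $(140/R)^{4\kappa}\le n^{-2}$. So with high probability $\mathrm{MEC}(X|Y)\le\log(4e\kappa)$. Also with high probability $f(1,\cdot)$ is injective, and then $\mathrm{MEC}(Y|X)\ge\log(100\kappa)$. ∎

## D Proofs of Proposition 2 and Theorem 2

**Lemma 3.** *Let $f$ be uniformly random and $H(E)\le h$, where $h\ge1$. For $R\in[\ell,n]$, put $\kappa=\ell/\log R$, $\beta=p_{\lceil n/R\rceil}$ and $\gamma=\kappa n\ell\beta$. With probability $1-O(n^{-1/4})$,*
$$F(3200/\kappa)\ge\frac{\gamma}{\gamma+12800\,h2^h}-\frac2\ell .$$

*Proof.* The claim is trivial if $\kappa<400$ or $\gamma<2/\ell$. Otherwise $\beta\ge2/(n\ell^3)$, so Assumption 1 holds. Follow Steps 1–3 of Appendix B with $\alpha=1$ and $k=\lfloor\kappa/200\rfloor\ge\kappa/400$. Those steps do not use the bound on $H(X)$.

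We have $p(B)\ge n\beta/(2R)\ge R^{-4}$. Every coin has success probability in $[1/n,2/n]$. So $w=\max\{e_1,1/(4n)\}$ satisfies (2), and $w\ge e_1\ge2^{-h}$.

We next bound $z_1$. At most $\sqrt n$ noise states have probability at least $n^{-1/2}$, and with probability $1-o(1)$ none of them contributes to $Z$. The other noise states have total probability at most $2h/\ell$, so their expected contribution is at most $4h/(n\ell)$. Markov's inequality gives $z_1\le8h/(n\ell)$.

Apply Lemma 2 with $\mathcal G$ the sure event. As in Step 5, with probability $1-O(n^{-1/4})$ its conclusions hold for some ideal bin, and (1) holds. In that bin, $A_1\cup A_2$ has mass at most $z_1$. The other states have total mass at least $k\beta w/4\ge\gamma2^{-h}/(1600n\ell)$, and each has mass at most $4S/k$. They therefore form at least a fraction $\gamma/(\gamma+12800h2^h)$ of the ideal bin.

Passing to the real bin lowers this fraction by at most $1/\ell$. Each of these states then has conditional probability at most $8/k\le3200/\kappa$. ∎

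**Proof of Proposition 2.** Take $R=\ell$ and $h=L-3\log L$. Then $\kappa=\ell/L$, $\gamma=\Omega(\kappa)$ and $h2^h\le\kappa/L$. Lemma 3 gives $F(3200/\kappa)\ge1-O(1/L)$. Hence some $y$ has
$$H(X|Y=y)\ge(1-O(1/L))\log(\kappa/3200)=\Lambda-O(1)>H(E).\qquad∎$$

**Proof of Theorem 2.** Write $\gamma_i^*=\max_{i\le j\le I}\gamma_j$, with $\gamma_i^*=0$ for $i>I$. The implication (i)⇒(ii) follows from $\mathrm{MEC}(Y|X)\le H(E)$.

**(iii)⇒(i).** Let $H(E)\le h$. Apply Lemma 3 for all of $R_0,\dots,R_I$ with a union bound. Since $F$ is nondecreasing, with high probability
$$F(2^{12-i})\ge c_h\min\{1,\gamma_i^*\}-2/\ell\qquad(0\le i\le I),$$
where $c_h>0$ depends only on $h$. If $\tilde E$ has law $q$ and gives a reverse model, Lemma 1(a) yields
$$H(\tilde E)+13\ \ge\ \sum_{i=0}^I\Pr\Big(\log\frac1{q(\tilde E)}\ge i-12\Big)\ \ge\ c_h\Psi(X)-o(1).$$
Theorem 1 also gives $H(\tilde E)\ge\min\{H(X),\log\kappa\}-15$, and $\kappa\to\infty$ because $R=n^{o(1)}$. Under (iii), the larger of these two bounds tends to infinity.

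**(ii)⇒(iii).** Suppose $H(X)+\Psi(X)\le K$ along a subsequence. Fix an integer $r$ with $\frac12\log r>32K+19$. Let $E$ have $r$ *heavy* states of probability $(1-1/\ell)/r$ each, and $n^3$ *light* states of probability $1/(\ell n^3)$ each. Then $H(E)\le\log r+4$.

With high probability $f(1,\cdot)$ is injective on the heavy states. Concavity of entropy then gives $\mathrm{MEC}(Y|X)\ge H(Y|X=1)\ge\frac12\log r$. We show that $\mathrm{MEC}(X|Y)\le32K+19$ with high probability, which contradicts (ii).

*Light balls.* By Chernoff's bound, with high probability the light balls contribute between $p_x/2$ and $2p_x$ to $n\ell\,p(x,y)$, for all $x,y$. In particular $n\ell\,p(y)\ge1/2$.

*Heavy balls.* Let $j(x)$ be the largest $j\le I$ with $x\ge n/R_j$. Give each heavy ball of state $x$ the score $2^{-j(x)}$. Such a ball contributes at most $n\ell p_x\le2^{-j(x)}\gamma_{j(x)}$ to $n\ell\,p(x,y)$.

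Let $V_y$ be the total score in bin $y$. For $j<I$, at most $n/R_{j+1}=nR_j^{-1/2}$ states have $j(x)=j$. Also $R_I<\ell^2$. Therefore
$$\mathbb E\,n^{V_y/4}\le\exp\Big(\frac rn\sum_xR_{j(x)}^{1/4}\Big)\le\exp\big(r(I+\sqrt\ell)\big)=n^{o(1)}.$$
By Markov's inequality and a union bound, with high probability $V_y\le8$ for every $y$.

*Tails of the conditionals.* Fix $y$ and $i\ge0$. Remove the states $x\le2^i$. Remove also the states with $j(x)<i$ that have a heavy ball in bin $y$; there are at most $8\cdot2^i$ of these. The remaining heavy balls contribute at most $8\gamma_i^*$ to $n\ell\,p(y)$. So the remaining states have conditional probability at most $4\Pr(X>2^i)+16\gamma_i^*$. The variable $U$ of Lemma 1(b) thus satisfies
$$\Pr(U>2^{i+4})\le4\Pr(X>2^i)+16\min\{1,\gamma_i^*\}.$$
Since $p_x\le1/x$, we have $\sum_{i\ge0}\Pr(X>2^i)=\mathbb E\lceil\log X\rceil\le H(X)+1$. Hence
$$\mathbb E\log U\le4+4(H(X)+1)+16\Psi(X)\le16K+8.$$
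Gibbs' inequality against the law $6/(\pi^2u^2)$ gives $H(U)\le2\,\mathbb E\log U+1$. By Lemma 1(b), $\mathrm{MEC}(X|Y)\le32K+19$. ∎

## E Proof of Theorem 3

Write $P_{xy}=\Pr(f(x,E)=y)$ and $c_y=\sum_xP_{xy}$. Generate $p(X)$ by normalizing independent exponential variables $\xi_x$ of mean one. Then $p(x|y)$ is proportional to the *weight* $\xi_xP_{xy}$.

With high probability $\max_x\xi_x\le2\ell$. We intersect with this event when bounding weights, but never condition on it. We also use the following case of Chebyshev's inequality: if numbers $0\le u_x\le u$ have sum $V$, then
$$\Pr\Big(\sum_x\xi_xu_x<V/2\Big)\le4u/V.\tag{6}$$

The hypotheses give $2\le r=o(\ell/L)$ and
$$\log(r-1)<\bar H-3/\ell\le\log r.$$
Since $G(r)\ge\log r+1$, the second inequality of the theorem follows. For the first, choose $K\to\infty$ with $KrL=o(\ell)$. As $G(r)\le3L-3$, we are done whenever
$$\text{some } y \text{ has } \max_xp(x|y)\le8\ell^{-3}.\tag{7}$$

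**Step 1. Many columns are spread out.** If some $c_y\ge\ell^4$, then (6) gives (7) with high probability. Assume therefore that all $c_y<\ell^4$.

Let $H_y$ be the entropy of the normalized column $(P_{xy}/c_y)_x$. For a uniform input $X'$ with output $Y'$,
$$\sum_y\frac{c_y}nH_y=H(X'|Y')=\ell+\bar H-H(Y')\ge\bar H.$$
Call $y$ *good* if $c_y\ge\ell^{-2}$ and $H_y\ge\bar H-2/\ell$. The other columns contribute at most $\bar H-1/\ell$ to the sum. Since $H_y\le\ell$ and $c_y<\ell^4$, there are at least $n\ell^{-6}$ good columns.

Let $\tau$ be the normalized mass of a good column outside its $r-1$ largest entries. With $h_2$ the binary entropy, $H_y\le\log(r-1)+h_2(\tau)+\tau\ell$. So $h_2(\tau)+\tau\ell\ge1/\ell$, which forces $\tau\ge\ell^{-3}$. Thus the entries $P_{xy}$ outside the $r-1$ largest sum to at least $\ell^{-5}$.

**Step 2. Nearly independent columns.** For a good $y$, take the positions of its $r$ largest entries, breaking ties arbitrarily. Let the *head* $D_y$ consist of those positions with $P_{xy}\ge\ell^{-9}$. The head is *full* if $|D_y|=r$, and *short* otherwise.

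Join distinct good columns $y,y'$ if some $x\in D_y$ has $P_{xy'}\ge n^{-1/2}$, or vice versa. Each row has at most $\sqrt n$ entries this large, so the average degree is at most $2r\sqrt n$. By Turán's theorem there is an independent set of size at least $n\ell^{-6}/(2r\sqrt n+1)$. From it choose a set $\mathcal Y$ of $\lceil n^{1/3}\rceil$ columns whose heads are all full or all short.

These heads are disjoint; let $D$ be their union. For $y\in\mathcal Y$, call the positions in $D\setminus D_y$ *foreign*. Their entries in column $y$ sum to at most $r|\mathcal Y|n^{-1/2}\le n^{-1/7}$, so their total weight is at most $2\ell n^{-1/7}$.

We first reveal $\xi_x$ for $x\notin D$. The variables in different heads remain independent.

**Step 3. Short heads.** Here the entries outside $D$ are at most $\ell^{-9}$ and sum to at least $\ell^{-5}/2$. By (6) and Markov's inequality, with high probability at least half of the columns of $\mathcal Y$ have weight at least $\ell^{-5}/4$ outside $D$.

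Each such column independently has $\xi_x\le\ell^{-9}$ throughout its head, with probability at least $(\ell^{-9}/2)^r=n^{-o(1)}$. So with high probability one of them does. All weights of that column are at most $2\ell^{-8}$, and (7) holds.

**Step 4. Full heads.** Let $w_y$ be the smallest entry of the head, and put $s_y=14Lw_y$. For $0<u\le w_y$ we have $\exp(-s_y/u)\le(u/w_y)\exp(-14L)$. Hence
$$\Pr(\xi_xP_{xy}>s_y\text{ for some }x\notin D)\le\frac{c_y}{w_y}\exp(-14L)\le\frac1\ell .$$
So with high probability at least half of the columns of $\mathcal Y$ have all weights outside $D$ at most $s_y$. Keep only these columns.

Put $\theta=1-1/\ell$ and fix $t\in[1/(2Kr),1]$. For a kept column, write $s=s_y$ and fix $x_1\in D_y$. Let $S'$ be the total weight of the non-foreign positions other than $x_1$, and let $b=\max\{s,\ s/t-S'\}$. Consider the event
$$\xi_xP_{xy}\in[\theta s,s]\quad\text{for all }x\in D_y\setminus\{x_1\},\qquad \xi_{x_1}P_{x_1y}\in[b-s/\ell,\ b].\tag{8}$$

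Reveal $\xi_{x_1}$ last. Each condition asks an exponential variable to lie in an interval of length at least $\ell^{-10}$. The right endpoint is at most $14L$ for the first $r-1$ variables, and at most $14L/t$ for the last. So (8) has probability at least
$$\ell^{-10r}\exp\big(-14L(r+2Kr)\big)=n^{-o(1)}.$$
These events are independent across kept columns. Hence one of them occurs, except with probability $\exp(-n^{1/3-o(1)})$.

In such a column the foreign weight is at most $s/\ell$. The total weight $S$ therefore satisfies $|S-S'-b|\le s/\ell$, and so $S\ge\theta s/t$. Every position other than $x_1$ has weight at most $s$, and hence conditional probability at most $t/\theta$. There are two cases.

- If $b=s$, the same bound holds for $x_1$, so $F(t/\theta)=1$.
- If $b>s$, then $S\le(1+1/\ell)s/t$. The other $r-1$ head positions then have total conditional probability at least $\theta^2(r-1)t$.

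In both cases,
$$F(t/\theta)\ge\min\{1,\ \theta^2(r-1)t\}.\tag{9}$$
By a union bound, with high probability (9) holds for all $O(\ell L)$ powers $t$ of $\theta$ in $[1/(2Kr),1]$.

**Step 5. Bounding $H(\tilde E)$.** Let $q_1\ge q_2\ge\cdots$ be the law of the noise in a reverse model, and put $T_i=\sum_{j\ge i}q_j$. Let $N$ be the number of atoms with $q_i\ge1/(Kr)$.

For $i\le N$, choose a power $t$ of $\theta$ with $\theta^2q_i\le t<\theta q_i$. By Lemma 1(a), $F(t/\theta)\le T_{i+1}<1$. So (9) gives $T_{i+1}\ge\theta^4(r-1)q_i$. Equivalently,
$$T_i/q_i\ge u:=1+\theta^4(r-1).$$

Write $\delta=T_{N+1}$. We apply the chain rule for entropy, using that $G(v)=v\,h_2(1/v)$ is increasing and that $G(u)\le\log(er)$:
$$
\begin{aligned}
H(q)&\ge\sum_{i\le N}T_i\,h_2(q_i/T_i)+\delta\log(Kr\delta)\\
&\ge(1-\delta)G(u)+\delta\log(Kr\delta)\\
&\ge G(u)+\delta\log\frac{K\delta}e\ \ge\ G(u)-\frac{\log e}K .
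\end{aligned}
$$
Finally, $G'(v)=\log\frac v{v-1}\le\frac{\log e}{v-1}$, so $G(r)-G(u)\le\frac{r-u}{u-1}\log e=O(1/\ell)$. Hence $H(\tilde E)\ge G(r)-o(1)$. ∎

## F Proof of Proposition 3

**(a)** Every $p(X|y)$ has at most $r$ atoms, so Lemma 1(c) applies.

**(b)** Let $p(Y|x=1)$ be uniform on $\{1,2,3,4\}$. For $x\in\{2,3\}$ let $Y=x$. For $x\ge4$ let $p(Y|x)$ be uniform on $\{x,x+1\}$, with $n+1$ read as $1$.

A uniform $E$ on four states generates these conditionals. Thus $\bar H=1-1/n$ and $\mathrm{MEC}(Y|X)=H(E)=2$. Each $y$ is reached from exactly two states of $X$, so Lemma 1(c) gives $\mathrm{MEC}(X|Y)\le G(2)=2$. ∎
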